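# Mixing and Sorting in Cellular Flows: The Price of Coupled Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time is lost when all entities in a cell of a partitioned plane must move together. Cells are $L\times L$ blocks of lattice sites with $L$ sufficiently large, entities have $k$ colors, and a fixed set of cells may have failed. We assume that the remaining cells are connected and contain no long straight one-lane corridor. We also assume that, initially and finally, the entities on each cell fit in a square whose side is a small constant fraction of $L$. We prove that every rearrangement that individually controlled entities can complete in $T$ rounds can be completed safely by coupled cells in $O(T+L^2\log\min\{k+1,L\})$ rounds. The schedule is planned with knowledge of the whole instance, and the overhead does not depend on the number of cells. The additive term is optimal, and the restriction on corridors is necessary. In these environments, coupling costs only a constant factor in multi-color throughput. On an open square floor loaded as above, order $\sqrt{\nu}\log\nu$ cells are necessary and sufficient to rearrange $\nu$ labeled entities in the optimal time $O(\sqrt\nu)$.

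*Keywords:* cellular flows, swarm robotics, coordinated motion planning, packet routing

## 1. Introduction

A conveyor module can carry many packages, but it moves all of them in the same way. Johnson and Mitra [1] formalized such systems as *cellular flows*. The plane is partitioned into cells, each cell translates its entities together, and entities of several colors must reach their targets without colliding. Their protocol keeps one color on each cell and admits one color at a time to a shared route. Its progress guarantee assumes that failures never leave different colors on such a route, and its simulated throughput falls as routes overlap. They close by asking for strategies that let colors share a cell, and for algorithms that mix and sort colors, possibly under other kinds of coupling.

Behind these questions lies a more basic one: how much weaker is a coupled system than one in which every entity is steered separately? One might expect a large gap. A cell of side $L$ holds on the order of $L^2$ entities, all with possibly different destinations, and it executes one of five commands per round. Moving entities one at a time wastes most of its capacity. Moving them in bulk sends them all the same way.

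In this paper, we determine the gap for square cells, with no change to the coupling. We make two geometric assumptions. Straight one-lane corridors have bounded length, and the initial and final load of each cell fits in a square of side $cL$, for a small constant $c$ and large $L$. Let $T_{\rm free}$ and $T_{\rm cpl}$ be the optimal times for a rearrangement under individual and coupled control. We show that every such instance with $k$ colors satisfies

$$T_{\rm free}\;\le\;T_{\rm cpl}\;\le\;C\left(T_{\rm free}+L^2\log\min\{k+1,L\}\right),$$

where $C$ depends only on the bound on corridor length. The additive term is, up to a constant, the number of bits needed to specify a reordering of the load of *one* cell. It is paid once, however far the entities travel and however many intersections they cross.

The algorithm uses three mechanisms.

(a) *Shearing.* A cell that passes its load to a neighbor and takes it back can displace the columns of the load relative to one another. Two perpendicular neighbors suffice for sorting at the optimal rate.

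(b) *Mixing within districts.* A connected group of cells can rearrange its entities arbitrarily with a constant number of sorts per cell.

(c) *Consolidation.* Arbitrary individual routes can be replaced by bulk shipments in which each entity changes container only twice. Route lengths and congestion grow by a constant factor, even at bottlenecks created by failed cells.

**Contributions over Previous Work.**

(A) We give an algorithm for the mixing and sorting problem of [1] and prove the bound above (Theorem 1). Earlier optimal results on sorting with shared controls [7, 8] are worst-case bounds for one controller in a purpose-built or obstacle-free workspace. Our bound compares with the individually controlled optimum of each instance in a given environment.

(B) We prove that the additive term is necessary (Theorem 2). We also prove that a bound of this form holds uniformly over a class of environments if and only if their corridors have bounded length (Theorem 3).

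(C) We show that coupled cells attain a constant fraction of every throughput vector that free entities attain, for any number of colors (Corollary 9). We also determine how many cells an open floor needs in order to match the time of individual control (Corollary 11).

Unlike the protocol of [1], our schedules are planned from the complete instance, and the failed cells are fixed in advance. We do not claim self-stabilization.

**Paper Organization.** Section 2 defines the model and Section 3 describes the algorithm. Section 4 proves the upper and lower bounds, and Section 5 derives their consequences. Sections 6, 7 and 8 contain related work, a discussion and the conclusion.

## 2. Physical System Model

We use a lattice version of the square-cell model of [1]. Section 7 explains how our schedules transfer to discs with a safety gap. Logarithms are to base 2, and intervals are sets of integers.

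**Partitioning.** A *site* is a point of $\mathbb Z^2$. The *cells* are the blocks $[iL,(i+1)L)\times[jL,(j+1)L)$. An *environment* $G$ is a finite set of non-faulty cells, and all other cells are obstacles. We view $G$ as a graph in which cells sharing a side are neighbors. We assume that it is connected, since components can be treated separately.

**Entities and Colors.** A *configuration* assigns a *symbol* to every site of $G$. The symbol is either one of $k\ge1$ colors, meaning that an entity of that color is present, or $\bot$, meaning that the site is empty. Entities of the same color are interchangeable. Labeled entities are the case in which all colors are distinct. Put

$$h=\log\min\{k+1,L\}.$$

**Entity Movement.** In one *round*, every entity stays in place or moves one site up, down, left or right. The round is *safe* if no entity leaves $G$, no two entities end on the same site, and no two exchange sites. It is *coupled* if entities that begin the round on the same cell make the same move.

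Let $T_{\rm free}(X,Y)$ be the least number of safe rounds leading from configuration $X$ to configuration $Y$. Let $T_{\rm cpl}(X,Y)$ be the least number of safe coupled rounds.

**Geometric Assumptions.** A *corner* is a cell of $G$ that has both a horizontal and a vertical neighbor in $G$. Let $\ell(G)$ be the largest distance in $G$ from a cell to its nearest corner. It is infinite exactly when $G$ is a straight strip, and it is zero for a rectangle with at least two rows and two columns. Fix an integer $\ell\ge0$ and put

$$n=\left\lfloor \frac{L}{30(\ell+7)}\right\rfloor,\qquad N=n^2 .$$

**Assumption 1** (Bounded Corridors). *We have $\ell(G)\le\ell$. Also $L$ is large enough that $n\ge n_0$, where $n_0$ is an absolute constant fixed in Section 4.4.*

**Assumption 2** (Room to Maneuver). *In the initial and final configurations, the entities on each cell lie in some $n\times n$ square of that cell.*

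The environment may have holes, dead ends and arbitrarily long winding one-lane passages. Every cell may carry $N=\Theta(L^2)$ entities. Constants in asymptotic notation depend at most on $\ell$.

## 3. Traffic Control Algorithm

**Preliminaries.** The *congestion* of a family of paths is the largest number of them using one edge. Its *dilation* is the largest length of a path. We use two published results.

*Packet scheduling* (Leighton, Maggs and Rao [9]). There is an absolute constant $q_0$ with the following property. Packets with prescribed simple paths of congestion and dilation at most $\lambda$ can be delivered in $O(\lambda)$ steps, with at most one packet crossing each directed edge per step. Apart from packets waiting at their origins or resting at their destinations, at most $q_0$ packets are queued at each directed edge.

*Sparse covers* (Busch, LaFortune and Tirthapura [10]; see also [11]). There are absolute constants $\beta$ and $\sigma$ with the following property. For every planar graph and every $\rho\ge1$, there is a family of vertex sets, called *regions*, such that:

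- each region induces a connected subgraph of diameter at most $\beta\rho$;
- each ball of radius $\rho$ is contained in some region;
- each vertex lies in at most $\sigma$ regions.

**Slides.** A *slide* selects one cell or two neighboring cells and translates all entities on them by the same unit move. It is allowed only if no entity leaves the selected cells.

Simultaneous slides on disjoint cells form a safe coupled round. Our schedules consist entirely of such rounds, so they are safe by construction. A sequence of slides can be run backward, and it remains allowed if some entities are deleted.

**Windows.** Put $w=2n$, and fix a $w\times w$ square in each cell, its *window*. Order the $4N$ sites of a window row by row. An *interval* of a window is a set of consecutive sites in this order. Between subroutines, all entities lie in windows.

**Subroutines.** There are four subroutines, implemented and analyzed in Section 4.

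- *Sort* permutes the symbols within every window arbitrarily. It takes $O(L^2h)$ rounds.
- *Trade* is given disjoint pairs of cells, each pair at distance at most 3. For each pair, it exchanges an interval of one window with an equally long interval of the other, preserving order. It takes $O(L)$ rounds.
- *Mix* is given a partition of $G$ into connected *districts* of at most $s$ cells. It permutes the symbols among the windows of each district arbitrarily, in $O(sL+L^2h)$ rounds.
- *Ship* moves groups of entities, called *containers*, along paths of congestion and dilation at most $\lambda$, with a bounded number starting or ending at each cell. It takes $O(\lambda L)$ rounds.

**The Schedule.** Suppose free entities need $T$ rounds. We partition $G$ into districts of $\Theta(T/L+1)$ cells and split the entities into a constant number of batches. Each batch is moved by the sequence

$$\textit{Mix};\ \textit{Ship};\ \textit{Mix};\ \textit{Ship};\ \textit{Mix};\ \textit{Ship};\ \textit{Mix}.$$

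The main difficulty is choosing where each entity changes container. Direct shipment between all pairs of districts can fill a bottleneck with nearly empty containers. Repacking at every intersection would incur the cost of *Sort* too often.

## 4. Analysis of Coupled Traffic Control

Assumption 1 is in force in Sections 4.1–4.4.

### 4.1. Sorting at a Corner

Put $M=(\ell+7)w$, so that $15M\le L$. In the first two lemmas, $z$ is a corner with an empty horizontal neighbor and an empty vertical neighbor. Place the origin $7M$ sites from the left and bottom of $z$. The *workspace* $[-2M,3M)^2$ then has a margin of at least $5M$ sites on every side.

A *vertical shear* is a map $(x,y)\mapsto(x,y+f(x))$, where $f$ is integer-valued and vanishes outside $[-2M,3M)$. It is *cheap* if

$$|f|\le5M\qquad\text{and}\qquad\sum_x|f(x+1)-f(x)|\le10M.$$

Horizontal shears are defined symmetrically.

**Lemma 1.** *If the entities on $z$ lie in the workspace, any cheap shear can be applied to them with at most $3L$ slides, leaving the two neighbors empty again.*

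*Proof.* By symmetry, consider a vertical shear and an empty neighbor $u$ to the right of $z$. Slide the pair $z,u$ to the right $L$ times, so that all the entities are on $u$. Then slide the pair to the left $L$ times. Each of these slides returns one column to $z$.

Just before column $x$ returns, slide $u$ alone vertically until its accumulated vertical displacement is $f(x)$. The margin allows these slides, and they do not affect the columns already on $z$. Column $x$ thus ends in its original horizontal position, displaced vertically by $f(x)$. At most $2L+10M\le3L$ slides are used. ∎

Let $Q=[0,M)^2$. A *piece* is a rectangle in $Q$ or an arbitrary nonempty subset of one row of $Q$. Two pieces *match* if they are rectangles of equal width and height, or row subsets of equal size. The next lemma shows that a constant number of shears can act on an arbitrary selection from a row.

**Lemma 2.** *Suppose the entities on $z$ lie in $Q$. The symbols on two disjoint matching pieces can be exchanged with $O(L)$ slides, preserving their row-by-row order and leaving the rest of $Q$ unchanged.*

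*Proof.* Define two parking squares, $\Pi_1=[-M,0)^2$ and $\Pi_2=[-2M,-M)^2$. No two of $Q,\Pi_1,\Pi_2$ share a row or a column.

Write a piece as $F=A\times[y_0,y_0+b)$, where $A$ is an interval or $b=1$. Suppose all entities lie in $Q\cup\Pi_1\cup\Pi_2$ and $\Pi_i$ is empty. The procedure $\mathit{Park}_i(F)$ applies the following shears.

1. Shift rows $[y_0,y_0+b)$ right by $M$.
2. Shift columns $[M,2M)$ up by $M-y_0$. The displaced band now lies in $[M,2M)\times[M,M+b)$.
3. Shift columns $M+A$ up by $b$. The contents of $F$ are now alone in rows $[M+b,M+2b)$.
4. Shift those rows right by $M$.
5. Apply the inverse of shear 2 and then the inverse of shear 1. This restores $Q\setminus F$ and does not move the contents of $F$.
6. Shift rows $[M+b,M+2b)$ left by $(2+i)M+\min A$. Then shift the columns of $\Pi_i$ down by $(1+i)M+b$. The contents of $F$ are now flush with the left and bottom of $\Pi_i$.
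7. If $b=1$, let $a_0<\dots<a_{m-1}$ be the offsets of the translated sites of $F$ in the bottom row of $\Pi_i$. In coordinates relative to $\Pi_i$, raise each column $x\in[0,M)$ by $|\{j:a_j<x\}|$. Next shift each row $j<m$ left by $a_j-j$, and then lower each column $j<m$ by $j$. The contents now occupy the first $m$ sites of the bottom row, in order.

All entities stay in the workspace, and all these shears are cheap. In step 3, the variation is $2b$ times the number of maximal intervals in $A$, which is at most $2M$ for both kinds of piece. In step 7, each shift function is monotone on an interval, zero elsewhere, and bounded in size by $M$. Every other shift is constant on one interval and has size at most $5M$.

The slides used depend only on $F$ and $i$, and matching pieces are parked on the same sites. Hence running $\mathit{Park}_i(F)$ backward moves the parked contents of any matching piece onto $F$, provided that $F$ is empty. To exchange $F$ and $F'$, run $\mathit{Park}_1(F)$ and $\mathit{Park}_2(F')$, then $\mathit{Park}_2(F)$ backward, and then $\mathit{Park}_1(F')$ backward. ∎

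We now remove the requirement that neighbors be empty, and let all cells work in parallel.

**Lemma 3.** *Sort can be performed in $O(L^2h)$ rounds, and Trade in $O(L)$ rounds.*

*Proof.* First consider a single job: sorting the window of a cell $u$, or trading between $u$ and $v$. Let $S$ consist of a shortest path from $u$ to a nearest corner $z$, a horizontal and a vertical neighbor of $z$, and, for a trade, a shortest path from $u$ to $v$. Then $S$ is connected, has at most $\ell+6$ cells, and lies within distance $\ell+3$ of $u$.

*Gathering.* We move the contents of all windows of $S$ onto $z$, working from the leaves of a spanning tree of $S$ rooted at $z$. Suppose a child holds $i$ translated windows within a square of side $iw$, and its parent holds $j$ within a square of side $jw$. Slide each cell alone until both squares touch the common side and are flush with the same end of it. Then slide the pair $iw$ times toward the parent. The parent now holds $i+j$ translated windows within a square of side $(i+j)w$.

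After $O(L)$ slides, we can therefore have disjoint translates of all the windows in $[0,M-w)^2\subset Q$, with the other cells of $S$ empty. The *spare* square $[M-w,M)^2$ is also empty. These slides are allowed when all windows are full, and hence for any contents. After the job we run them backward, which returns each window, with its new contents, to its cell.

*Trading.* An interval is a union of at most three rectangles. Adding a constant to the row-by-row index acts as one translation on the sites left of some vertical line and as another on the remaining sites. A trade thus consists of at most six exchanges of matching rectangles. By Lemma 2, it takes $O(L)$ slides.

*Sorting.* The window contains at most $\min\{k+1,w^2\}$ distinct symbols. Encode them with $O(h)$ bits and apply radix sort, starting with the least significant bit.

In one pass, we move the symbols whose current bit is 0, row by row, to consecutive sites of the spare square. We then do the same for the symbols whose bit is 1. The symbols selected from one row go to at most two rows of the spare square, so they need at most two exchanges. Finally, we exchange the spare square with the window. A pass uses at most $4w+1$ exchanges, and hence $O(L^2)$ slides.

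The current and the desired arrangements have the same sorted form. We sort the first and run the sort of the second backward, using $O(L^2h)$ slides in total.

*Parallel execution.* Classify the jobs by the two cell coordinates of $u$ modulo $2\ell+7$. Jobs in one class have disjoint sets $S$ and run simultaneously. There are $(2\ell+7)^2$ classes. ∎

### 4.2. Mixing within Districts

The next lemma shows that the sorting cost does not grow with the size of a district.

**Lemma 4.** *On connected districts of at most $s$ cells, Mix can be performed in $O(sL+L^2h)$ rounds.*

*Proof.* Every permutation is a product of two involutions, since a rotation of a cycle is a product of two reflections. It therefore suffices to realize an involution $\iota$ of the window sites of each district.

List the cells of a district as $v_1,\dots,v_m$, with consecutive cells at distance at most 3. Every connected graph has such a listing [12]. Let $d_{ij}$ be the number of sites of window $i$ that $\iota$ maps into window $j$. Since $\iota$ is an involution, $d_{ij}=d_{ji}$. Use *Sort* to collect the symbols going from $i$ to $j$ in an interval $I_{ij}$ of window $i$. Call the resulting contents of this window *load $i$*.

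Now reverse the order of the loads along the list by odd–even transposition sort [13]. This takes at most $m$ steps, each swapping disjoint consecutive pairs, and it swaps every pair of loads exactly once. Just before loads $i$ and $j$ are swapped, exchange their intervals $I_{ij}$ and $I_{ji}$. Each step needs two calls to *Trade*, one for the intervals and one for the whole windows. Then undo the swaps of whole windows.

Every window now has the correct multiset of symbols, and one more *Sort* completes $\iota$. All districts share the same $O(s)$ calls to *Trade* and $O(1)$ calls to *Sort*. ∎

### 4.3. Consolidation of Paths

This subsection is purely combinatorial, and its constants are absolute. We first recall a standard rounding argument [14, 15].

**Lemma 5.** *Suppose each of finitely many containers has a probability distribution on paths of length at most $\lambda$, where $\lambda\ge1$. Suppose the expected number of paths through each edge is at most $\mu$. Then a path can be chosen from the support of each distribution so that the congestion is at most $\mu+2\lambda$.*

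*Proof.* Treat the probabilities as variables, and suppose that $m>0$ of them lie strictly between 0 and 1. We change only these fractional variables. We preserve the sum for each container, and the load of each edge that is used by more than $2\lambda$ fractional variables.

A container with one fractional variable has at least two, so there are at most $m/2$ nontrivial constraints of the first kind. There are fewer than $m/2$ of the second kind. Some nonzero direction therefore preserves all the constraints. Follow it until a variable becomes 0 or 1, and repeat. Once an edge is used by at most $2\lambda$ fractional variables, its load can grow by at most $2\lambda$. ∎

Let $\tau$ be a power of 4. Suppose $G$ is partitioned into connected districts of between $\tau$ and $4\tau$ cells, each with a fixed root cell and spanning tree. An *$\alpha$-shipment* is a set of containers, each with an origin district, a destination district, and a path between their roots, such that:

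- each district is the origin of at most $\alpha\tau$ containers and the destination of at most $\alpha\tau$;
- the paths have congestion and dilation at most $\alpha\tau$.

Origin and destination may coincide. The following lemma is the key to the main theorem.

**Lemma 6.** *There is an absolute integer $\alpha\ge2$ with the following property. Let $B\ge1$ be an integer, and let each item $p$ of a finite set have a path $\gamma_p$ in $G$. Suppose these paths have dilation at most $\tau$ and congestion at most $\tau B$, and that at most $B$ start and at most $B$ end at each cell.*

*Then each item can be assigned districts $D_0(p),\dots,D_3(p)$, where $D_0(p)$ contains the start of $\gamma_p$ and $D_3(p)$ its end, so that the following holds for $i=1,2,3$. The items can be packed, at most $B$ per container, into an $\alpha$-shipment that carries each $p$ from $D_{i-1}(p)$ to $D_i(p)$.*

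*Proof.* We may construct walks instead of paths, since erasing loops increases neither congestion nor length.

*Regions.* Take a sparse cover of the planar graph $G$ with $\rho=5\tau$. The ball of this radius around the start of $\gamma_p$ contains both $D_0(p)$ and $D_3(p)$. Assign $p$ to a region containing that ball. Every edge and every district is contained in at most $\sigma$ regions.

Fix a region $R$. Since $G$ lies in the square grid, $|R|\le a\tau^2$ with $a=(10\beta+1)^2$. Hence at most $a\tau^2B$ items are assigned to $R$, and $R$ contains $m\le a\tau$ whole districts.

Take a breadth-first spanning tree of $R$. Its paths have length $O(\tau)$. Number the districts contained in $R$ as $E_1,\dots,E_m$, in the order in which a preorder traversal of this tree meets their roots. The roots below any tree edge then have consecutive indices.

*Levels.* Write $\tau=4^J$ and $t_j=\tau/2^j$ for $0\le j\le J$. Thus $t_j^2\ge\tau$, with equality at $j=J$. Let $P_0$ be the set of items assigned to $R$. We construct sets $P_0\supseteq P_1\supseteq\dots\supseteq P_J$ with

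$$|P_j|\le a\,t_j^2B. \tag{1}$$

This holds for $j=0$. Given $P_j$ with $j<J$, list its items in order of the index of $D_0(p)$. Divide the indices into $\lceil m/t_j\rceil$ blocks of at most $t_j$ consecutive values. Cut the part of the list belonging to each block into segments of $t_jB$ items, the last possibly shorter. Call these segments the *source groups* of level $j$. Their number is at most

$$\frac{|P_j|}{t_jB}+\left\lceil\frac m{t_j}\right\rceil\le a t_j+\frac{a\tau}{t_j}+1\le3a\,t_j .$$

Define *target groups* in the same way, using $D_3(p)$.

A *class* is the intersection of a source group and a target group of the same level. Put $\varepsilon=1/(36a)$, and call a class *heavy* if it has at least $\varepsilon B$ items. Let $P_{j+1}$ consist of the items in the classes that are not heavy. Then

$$|P_{j+1}|\le(3a\,t_j)^2\varepsilon B=a\,t_j^2B/4=a\,t_{j+1}^2B,$$

which proves (1).

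For $p\in P_j\setminus P_{j+1}$, say that $p$ has *level $j$*. Let $D_1(p)$ be the district $D_0$ of the first item in its source group of that level. Let $D_2(p)$ be the district $D_3$ of the first item in its target group of that level. All items of a heavy class thus have the same $D_1$ and the same $D_2$. For $p\in P_J$, put $D_1(p)=D_2(p)=E_1$.

*First shipment.* In each district, at most $4\tau B$ items have $D_0(p)=D_1(p)$. Put them in at most $4\tau$ containers that do not move.

For the other items of level $j$ in $R$, pack together those with the same source group and the same $D_0$. Route the containers along the tree of $R$. A source group has at most $t_jB$ items from at most $t_j$ districts, so it produces at most $2t_j$ containers.

Say that a source group *spans the gap* $(i,i+1)$ if it has an item with source index at most $i$ and an item with source index greater than $i$. Groups are consecutive segments of a sorted list, so at most one group of each level spans a given gap.

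Now fix an interval of indices. If a container has exactly one endpoint in this interval, its group spans one of the two gaps bounding the interval. The number of such containers is therefore at most

$$2\sum_j2t_j\le8\tau .$$

Applied to the indices below a tree edge, this bounds the congestion on that edge. Applied to a single index, it bounds the number of containers entering or leaving a district.

By (1), $|P_J|\le a\tau B$. Pack its moving items by source district and route them along the tree to $E_1$. This uses at most $a\tau+m\le2a\tau$ further containers.

Summing over regions multiplies these bounds by at most $\sigma$. The first shipment thus has all the required bounds.

*Third shipment.* Use the same construction with target groups, and reverse the paths.

*Second shipment.* By the bounds just proved, each district equals $D_1(p)$ for $O(\tau B)$ items and equals $D_2(p)$ for $O(\tau B)$ items. The items of the sets $P_J$ stay where they are, in $O(\tau)$ containers per district. Pack each heavy class of $d$ items into $\lceil d/B\rceil\le d/(\varepsilon B)$ containers. Each district is then the origin and the destination of $O(\tau)$ containers.

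It remains to route the containers of the heavy classes. Define a walk $\omega_p$ from the root of $D_1(p)$ to the root of $D_2(p)$ by concatenating:

1. the path of $p$ in the first shipment, reversed;
2. the path in the tree of $D_0(p)$ from its root to the start of $\gamma_p$;
3. $\gamma_p$;
4. the path in the tree of $D_3(p)$ from the end of $\gamma_p$ to its root;
5. the path of $p$ in the third shipment, reversed.

Each part has length $O(\tau)$ and, over all items, congestion $O(\tau B)$. For parts 1 and 5, this follows from the bounds on those shipments. For parts 2 and 4, it holds because at most $4\tau B$ items start, and at most $4\tau B$ end, in a district. For part 3, it is the hypothesis.

Give each container the uniform distribution on the walks of the items in its class. The walk of each item receives total probability at most $1/(\varepsilon B)$, so the expected load of each edge is $O(\tau)$. Lemma 5 yields paths of congestion and dilation $O(\tau)$. All constants were absolute, so a sufficiently large $\alpha$ serves for all three shipments. ∎

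### 4.4. Progress of Entities to their Destinations

Put

$$K=2\alpha+4q_0+4,\qquad n_0=\lceil\sqrt K\rceil,\qquad B=\lceil N/K\rceil .$$

Since $N\ge K$, we have $KB\le2N$. Call the first $2N$ sites of each window its *store*. Divide the next $KB$ sites into $K$ intervals of length $B$, called *bins*. A container occupies one bin.

**Lemma 7.** *Suppose the containers in the bins have simple paths of congestion and dilation at most $\lambda$, with at most $\alpha$ starting and at most $\alpha$ ending at each cell. Then Ship can deliver them in $O(\lambda L)$ rounds, leaving the stores unchanged.*

*Proof.* Treat the containers as packets and take the schedule of [9]. Between steps, a cell holds at most $2\alpha+4q_0$ containers, and it receives at most four during a step. An arriving container therefore always finds a free bin.

The directed edges of the grid split into eight matchings, by direction and parity. We simulate a step with eight calls to *Trade*, exchanging the bin of each moving container with a free bin of the next cell. ∎

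A *$\tau$-routing* from $X$ to $Y$ consists of a color-preserving bijection from the entities of $X$ to those of $Y$, and a path in $G$ between the cells of each matched pair. The paths must have dilation at most $\tau$ and congestion at most $\tau N$.

**Lemma 8.** *If $X$ and $Y$ satisfy Assumption 2 and have a $\tau$-routing with $\tau\ge1$, then $T_{\rm cpl}(X,Y)=O(\tau L+L^2h)$.*

*Proof.* With $O(L)$ rounds of single-cell slides at the start and end, we may assume that $X$ and $Y$ lie in the windows. Let $\tau'$ be the least power of 4 that is at least $K\tau$. If $|G|<\tau'$, apply Lemma 4 with $G$ as the only district. Assume from now on that $|G|\ge\tau'$.

*Districts.* Root a spanning tree of $G$ at a leaf, so that each vertex has at most three children. Repeatedly remove a minimal rooted subtree with at least $\tau'$ cells. Each has at most $3\tau'-2$ cells. When fewer than $\tau'$ cells remain, join them to the last subtree removed. This gives connected districts of between $\tau'$ and $4\tau'$ cells.

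*Batches.* Form a bipartite multigraph with one edge per entity, joining its initial cell to its final cell. Its maximum degree is at most $N$, so by König's edge-coloring theorem it is a union of $N$ matchings. Group these into $K$ batches of at most $B$ matchings each.

In one batch, at most $B$ paths start and at most $B$ end at each cell, and the congestion is at most $\tau N\le\tau'B$. Lemma 6, with parameter $\tau'$, gives three shipments for the batch.

*Execution.* Process the batches in turn. Entities outside the current batch stay in the store of their initial or final cell. There are at most $2N$ of them per cell.

A district has at least $\tau'$ cells. For each shipment, we can therefore assign starting and ending cells to its containers, within their districts, with at most $\alpha$ starting and at most $\alpha$ ending at each cell. Extend the container paths to these cells along the district trees, and erase loops. Congestion and dilation remain $O(\tau')$.

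Before shipment $i$, every entity $p$ of the batch is in $D_{i-1}(p)$. One *Mix* packs the containers into their starting bins, and one *Ship* takes each $p$ to $D_i(p)$. After the third shipment, another *Mix* places each entity in the store of its final cell. After the last batch, *Sort* produces $Y$.

There are $O(1)$ subroutine calls. By Lemmas 3, 4 and 7, each takes $O(\tau L+L^2h)$ rounds. ∎

We can now prove the main result.

**Theorem 1.** *For every $\ell$ there is a constant $C_\ell$ with the following property. Suppose Assumptions 1 and 2 hold, and $X$ and $Y$ have the same number of entities of each color. Then $T_{\rm cpl}(X,Y)$ is finite, and*

$$T_{\rm free}(X,Y)\le T_{\rm cpl}(X,Y)\le C_\ell\left(T_{\rm free}(X,Y)+L^2\log\min\{k+1,L\}\right).$$

*Proof.* The first inequality holds by definition. Finiteness follows by sliding into the windows and applying Lemma 4 with one district.

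Take an optimal free schedule, of length $T\ge1$. It defines a color-preserving bijection from $X$ to $Y$. For each entity, erase the loops from the sequence of cells it visits.

During any $L$ consecutive rounds, an entity stays in a square of $(L+1)\times(L+1)$ sites, which meets at most four cells. Its path therefore has at most $4\lceil T/L\rceil$ cells. In one round, a side can be crossed only by entities on the $2L$ sites adjacent to it. The congestion is therefore at most $2LT$.

Since $N=\Theta(L^2)$, these paths form a $\tau$-routing with $\tau=O(T/L+1)$. Lemma 8 gives the result. ∎

### 4.5. Lower Bounds

The next theorem shows that the additive term is needed for almost every ordering of well-mixed final loads, although free entities can reorder those loads quickly.

**Theorem 2.** *Let $n\ge3$ and $2\le q\le N$, and fix an $n\times n$ square in each cell. Let $Y$ be a configuration in which each of these squares contains $q$ distinct symbols, each at least $\lfloor N/q\rfloor$ times. Obtain $Y'$ by permuting the symbols in each square independently and uniformly at random. Then always $T_{\rm free}(Y,Y')=O(n)$. However, for every fixed $X$, with probability at least $1-q^{-N|G|/8}$,*

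$$T_{\rm cpl}(X,Y')>\tfrac1{20}N\log q .$$

*Proof.* For $n\ge3$, free entities filling an $n\times n$ square can be permuted arbitrarily inside it in $O(n)$ safe rounds [3]. Filling empty sites with dummy entities gives the first claim.

Set aside $\lfloor N/q\rfloor$ disjoint sets of $q$ sites in a square. Each can hold the $q$ symbols in any order. The square thus has at least $(q!)^{\lfloor N/q\rfloor}\ge q^{N/4}$ arrangements, using $q!\ge q^{q/2}$ and $q\lfloor N/q\rfloor\ge N/2$. Hence $Y'$ is uniform on at least $q^{N|G|/4}$ configurations.

Each cell has five commands, one of which is to stay idle. At most $5^{t|G|}$ configurations are therefore reachable from $X$ within $t$ coupled rounds. For $t\le\frac1{20}N\log q$, this number is at most $q^{N|G|/8}$. ∎

Take $q=\min\{k+1,N\}$. If $X$ and $Y$ also satisfy the hypotheses of Theorem 1, then with the stated probability

$$T_{\rm cpl}(X,Y')=\Theta\left(T_{\rm free}(X,Y')+L^2h\right).$$

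In particular, $X=Y$ gives instances with free time $O(L)$ and coupled time $\Theta(L^2h)$.

Next we show that long straight corridors obstruct sorting, even with only two entities.

**Theorem 3.** *Let $L\ge2$ and $1\le\ell(G)\le\infty$. There are configurations $X$ and $Y$, each with two adjacent entities on a single cell, such that $T_{\rm free}(X,Y)\le3$ and $T_{\rm cpl}(X,Y)\ge(\ell(G)-1)L$.*

*Consequently, the following are equivalent for a class of environments.*

1. *$\ell(G)$ is bounded on the class.*
2. *There are positive constants $c,C,L_0$ such that $T_{\rm cpl}\le C(T_{\rm free}+L^2h)$ for every environment in the class, every $L\ge L_0$, and every pair of configurations with equal color counts whose load on each cell fits in a square of side $cL$.*

*Proof.* Choose a cell $u$ at distance $\ell(G)$ from the nearest corner, or any cell if there is no corner. By symmetry, $u$ has no vertical neighbor. In $X$, place a red entity immediately above a blue one on $u$. In $Y$, exchange them. Free entities need at most three rounds: red steps aside while blue steps up, red steps down, and red steps back.

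Consider a coupled schedule up to the first time one of the entities reaches a corner. A non-corner cell entered horizontally has no vertical neighbor, so all transfers are horizontal. Two entities in the same column of the same cell make the same move and cross a vertical side together. Red therefore stays immediately above blue until they reach a corner. This requires crossing at least $\ell(G)-1$ whole cells, and it is impossible if there is no corner.

Theorem 1 shows that (1) implies (2). Conversely, fix $L\ge\max\{L_0,2/c,2\}$ and apply (2) to this instance. It gives $(\ell(G)-1)L\le C(3+L^2\log3)$, which bounds $\ell(G)$. ∎

Finally, Assumption 2 cannot be replaced by low density alone. Fill just the boundary sites of every cell, which gives density less than $4/L$. Suppose some cell moves right, and take a rightmost such cell. Its last column must enter a non-faulty cell that does not move right. If that cell moves left, entities exchange sites, and otherwise entities collide. The other directions are symmetric, so no cell can ever move.

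**Summary of Results.** Under Assumptions 1 and 2, coupled cells perform every rearrangement within a constant factor of the free optimum, plus the time to sort one cell. That sorting time is unavoidable, and neither assumption can simply be dropped.

## 5. Throughput and Number of Actuators

**Multi-color throughput.** As in [1], give each color a source cell and a different target cell. Between rounds, a source may place entities of its color on its empty sites, and a target removes the entities of its color. The system starts empty. A vector $(r_1,\dots,r_k)$ is *achievable* if there are schedules of length $T$ that deliver at least $r_cT-o(T)$ entities of each color $c$, as $T\to\infty$.

**Corollary 9.** *Under Assumption 1, there is a constant $C'_\ell$ such that, whenever $r$ is achievable by free entities, $r/C'_\ell$ is achievable by coupled cells. The constant does not depend on $G$, $L$, the number of colors, or the overlap of their routes.*

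*Proof.* Suppose a free schedule delivers $m_c$ entities of color $c$ in $T$ rounds. Their loop-erased cell paths have length less than $|G|$ and congestion at most $2LT$. Form $\lfloor m_c/B\rfloor$ full containers of color $c$, each with the uniform distribution on the $m_c$ paths of that color. The expected load of an edge is at most $2LT/B=O(T/L)$. Lemma 5 gives paths of congestion and dilation $O(T/L+|G|)$.

Proceed as in Lemma 7, except that a source creates each container just before the step in which it departs. A cell creates at most four containers per step, and delivered containers vanish, so $4q_0+8\le K$ bins suffice. If an entity touches its target early during a *Trade*, it is delivered, and the remaining slides are still allowed. At least $m_c-B$ entities of each color are delivered in $O(T+|G|L)$ rounds. Let $T\to\infty$. ∎

**Open floors.** Without obstacles, the free optimum in Theorem 1 can be replaced by distance.

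**Corollary 10.** *Let $G$ be a rectangle with at least two rows and two columns, and let Assumptions 1 and 2 hold with $\ell=0$. Suppose a color-preserving bijection from $X$ to $Y$ displaces every entity by at most $d$ in Manhattan distance. Then $T_{\rm cpl}(X,Y)=O(d+L^2h)$.*

*Proof.* Route each entity first horizontally and then vertically. The paths have length at most $t=\lceil d/L\rceil+2$. A horizontal edge is used only by entities that start in its row within $t$ cells of it. A vertical edge is used only by entities that end in its column within $t$ cells of it. The congestion is at most $2tN$, and Lemma 8 applies. ∎

Each cell is one independently controlled actuator. The last corollary gives the trade-off between the number of actuators and time, up to constant factors.

**Corollary 11.** *In the setting of Corollary 10, let $G$ be a square carrying $\nu=N|G|$ labeled entities. The worst-case coupled rearrangement time is*

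$$\Theta\left(\sqrt\nu+\frac{\nu}{|G|}\log\frac{\nu}{|G|}\right).$$

*It matches the worst-case free time $\Theta(\sqrt\nu)$ if and only if $|G|=\Omega(\sqrt\nu\log\nu)$.*

*Proof.* The floor has side $L\sqrt{|G|}=\Theta(\sqrt\nu)$, and $L^2=\Theta(\nu/|G|)$. Corollary 10 gives the upper bound. An entity may have to cross the floor, which gives the first term of the lower bound. Theorem 2 with $q=N$ gives the second. The free time is $O(\sqrt\nu)$ by [3]. Finally, for $x\ge2$, we have $x\log x=O(\sqrt\nu)$ exactly when $x=O(\sqrt\nu/\log\nu)$. ∎

## 6. Related Work

Cellular flows were introduced for one color by Johnson, Mitra and Manamcheri [2], and extended to several colors and more general partitions in [1]. Those papers prove safety and eventual progress for distributed protocols, and they evaluate throughput by simulation.

For individually controlled robots, Demaine, Fekete, Keldenich, Meijer and Scheffer [3] rearrange a rectangle in $O(d)$ rounds, even at full density. Fekete et al. [4] study polyomino domains, where bottlenecks matter. Corollary 10 obtains the bound $O(d)$ at a lower constant density with $\Theta(L^2)$ entities per actuator, whenever $d\ge L^2\log L$.

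The closest work on sorting with shared controls concerns tilt models, in which all particles obey one signal and obstacles separate them. Becker et al. [5] and Zhang et al. [6] design workspaces that realize arbitrary permutations. Fekete, Friemel, Reinhardt and Scheffer [7] give a hole-free workspace that permutes $\nu$ particles of $k$ colors in the optimal $O(\nu\log k)$ moves. They use radix sort followed by a reversed radix sort, as we do in Lemma 3. Constantinides et al. [8] obtain optimal routing bounds for atom arrays using order-preserving exchanges, which are similar to those of Lemma 2 but are supplied by the hardware. Theorem 2 is a lower bound of the same information-theoretic kind as those in [7, 8].

The factorization into involutions in Lemma 4 is a standard device in routing via matchings [16], and the all-pairs meeting schedule appears in work on acquaintance time [17]. Lemma 5 follows Beck and Fiala [14] and Karp et al. [15]. Srinivasan and Teo [18] combined such rounding with [9] for packet routing. We know of no earlier counterpart of Lemma 6, which bounds the number of repackings while preserving congestion and dilation.

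## 7. Discussion

**Discs and Safety Gaps.** In [1], entities are discs of radius $l$ with safety gap $r_s$ and speed $v$. Their centers move within an inner square of each cell, and a transfer places a center on the border of the next inner square. Suppose the side of the inner square is a multiple of $v$, centers lie on the corresponding grid, and a transfer occurs when a center would leave the inner square. The centers then follow our lattice dynamics, with some number $L'$ of sites per side.

A separation of $r=\lceil(2l+r_s)/v\rceil$ sites ensures safety. If $L'=rL$, use every $r$-th site in each direction and perform each slide as $r$ rounds. The entities on any one cell always lie in a single translate of $r\mathbb Z^2$, so they keep the required separation.

**Distributed Execution and Crashes.** The communication model of [1] allows large messages and instantaneous local computation. In that model, the cells can learn the instance by flooding and all compute the same schedule. This adds a number of rounds proportional to the diameter of $G$. Our results do not cover crashes during a schedule, which may leave a configuration that violates Assumption 2.

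**Constants.** We have not optimized the constants. The permitted density $(n/L)^2$ is small and $C_\ell$ is large, so the results describe asymptotic scaling. Theorem 2 uses the fact that a cell has a bounded number of commands, and it does not apply to cells with freely chosen real velocities.

## 8. Conclusion

We showed that cells that move all their entities together can mix and sort colors. On square cells with bounded corridors and room to maneuver, they match individual control on every instance, up to a constant factor and the optimal time to sort one cell. In the same environments, they match its throughput up to a constant factor.

Three questions remain open. The first is the largest load for which Theorem 1 holds. The second is whether it extends to triangulations, where no two sides of a cell are parallel and the argument of Theorem 3 does not apply. The third is whether a self-stabilizing protocol with short messages can attain the same bound.
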